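# Separating Sources of Higher Rank with Minimum-Volume NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audio source is rarely a single rank-one term of the spectrogram, so nonnegative matrix factorization (NMF) is usually followed by a step that regroups factors into sources. We ask whether the solutions of minimum-volume NMF admit a correct regrouping when the individual factors are not identifiable. In the noiseless case, the answer depends on the normalization. We work under a scattering condition that places no restriction on the set of spectra a source can produce. If the rows of the activation matrix are normalized, every optimal solution separates the sources, whatever their ranks. If the columns of the dictionary are normalized, the same holds for sources of rank at most three, but it fails completely for large ranks. We construct two equally loud sources that never play together, and for which every regrouping of every optimal solution is asymptotically no better an estimate than silence.

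**Index Terms.** nonnegative matrix factorization, minimum volume, normalization, block identifiability, blind audio source separation

## I. Introduction

In single-channel separation by NMF, the amplitude spectrogram $V$ is written as $WH$, and each rank-one factor $W(:,k)H(k,:)$ is read as one sound. This can be accurate for a note, but seldom for an instrument. The usual remedy is to compute more factors than sources and to add up those that belong together [2].

Leplat, Gillis and Ang [1] mention this step when they introduce minimum-volume (min-vol) $\beta$-NMF, and they point out that rank one is too crude for their bass and drums. Their guarantee, however, applies only when every individual factor is identifiable. Separation needs less, since the factors of an instrument may be arbitrary as long as none is shared with another instrument. We study whether volume minimization has this weaker property.

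### A. Mixing assumptions

We consider $m\ge2$ sources with spectrograms $V^{(s)}\in\mathbb R_+^{F\times N}$ of ranks $r_s\ge1$, and assume
$$V=\sum_{s=1}^mV^{(s)},\qquad K:=\operatorname{rank}(V)=\sum_{s=1}^m r_s. \tag{1}$$
We write $e$ for the all-one vector, $e_k$ for the unit vectors, and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

**Definition 1.** A factorization $V=WH$ of size $K$ *separates the sources* if $\{1,\dots,K\}$ has a partition $G_1,\dots,G_m$ with $W(:,G_s)H(G_s,:)=V^{(s)}$ for all $s$.

We are concerned with the existence of these groups, which any clustering method presupposes.

### B. Min-vol NMF and identifiability

We compare two models, over $W\in\mathbb R^{F\times K}$ and $H\in\mathbb R^{K\times N}$:
$$\min\ \operatorname{logdet}(W^TW)\quad\text{such that}\quad V=WH,\ H\ge0,\ He=e, \tag{2}$$
$$\min\ \operatorname{logdet}(W^TW)\quad\text{such that}\quad V=WH,\ H\ge0,\ W^Te=e. \tag{3}$$
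Model (2) is due to Fu, Huang and Sidiropoulos [3], and model (3) is the one analysed in [1]. Both build on [4], [5], and both recover all $K$ factors when the normalized $H$ is sufficiently scattered [6]. In [1], model (3) is preferred for its behaviour under noise and its conditioning; see also [7, Remark 1].

Later work has proved robustness to noise [8] and has given conditions under which some columns of an exact NMF are unique [9]. These results also concern individual factors. The closest analogue of our question is in independent component analysis, where Cardoso [10] proposed to find independent subspaces by grouping one-dimensional components; see [11] for sufficient conditions. We know of no such result for min-vol NMF.

### C. Contribution and outline of the paper

Section II extends the sufficiently scattered condition to sources of any rank and states our results. Model (2) then always separates the sources (Theorem 1), and model (3) does so when all ranks are at most three (Theorem 2). For rank-one sources, these are the theorems of [3] and [1]. For large ranks, model (3) can fail on the easiest possible recording (Theorem 3). Section III proves the first two theorems, and Section IV proves the third.

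## II. Min-vol NMF with sources of higher rank

### A. Geometry and scattered mixtures

Scale the nonzero columns of $V^{(s)}$ to have unit sum. We call their convex hull $\mathcal T_s$ the *timbre polytope* of source $s$. It has dimension $r_s-1$, and we assume nothing about its shape.

The factors of a source therefore need not be identifiable. For example, model (3) applied to a source of rank three looks for a smallest triangle containing $\mathcal T_s$. If this polygon is centrally symmetric, the triangle is never unique.

We use the condition of [6] in its dual form. A nonnegative matrix $Z$ is *sufficiently scattered* if $g^TZ\ge0$ implies $e^Tg\ge\|g\|_2$, with equality only when $g$ is a nonnegative multiple of some $e_k$.

**Definition 2.** A loudness profile $\omega\in\mathbb R^m_+$ is *free* if $\sum_s\omega_sp_s\in\operatorname{cone}(V)$ for all choices of $p_s\in\mathcal T_s$. Given positive weights $c\in\mathbb R^m$, the mixture is *$c$-scattered* if there is a matrix $\Omega$, whose columns are free profiles, such that $\operatorname{Diag}(c)^{-1}\Omega$ is sufficiently scattered.

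In words, the sources can choose their timbres independently at sufficiently diverse loudness levels. Here are three cases.

- **Solos.** If every vertex of every $\mathcal T_s$ is heard in a frame where the other sources are silent, we can take $\Omega=I$, for any $c$.
- **Duets.** Solos are not needed. For $m\ge5$, it suffices that the profiles $c_se_s+c_te_t$, $s\ne t$, are free. Indeed, the cone $\{g: g_s+g_t\ge0 \text{ for } s\ne t\}$ is generated by the vectors $e_k$ and $e-2e_k$, and $m-2>\sqrt m$.
- **Rank-one sources.** The loudness profile of every frame is then free. With the weights used below, Definition 2 is the usual condition on the true $H$, scaled to be feasible for the model at hand.

### B. Normalization and separation

**Theorem 1.** *Assume (1), and that the mixture is $c$-scattered with $c_s=\|V^{(s)}\|_1$. Then every optimal solution of (2) separates the sources.*

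*Proof.* See Section III-B. ∎

**Theorem 2.** *Assume (1), that $r_s\le3$ for all $s$, and that the mixture is $c$-scattered with $c_s=r_s$. Then every optimal solution of (3) separates the sources.*

*Proof.* See Section III-C. ∎

**Remark 1.** The proofs show that the optimal solutions are, up to permutation, exactly the concatenations of optimal solutions for the isolated sources. As in [1] and [3], the exact models do not impose $W\ge0$. If each isolated source has an optimal solution with a nonnegative dictionary, both theorems remain true with this constraint added.

Theorem 2 does not extend to all ranks.

**Theorem 3.** *For every $\varepsilon>0$ there are $c_0>0$ and $r_0$ with the following property. For every $r\ge r_0$, there is a positive matrix $V=V^{(1)}+V^{(2)}$ of rank $K=2r$ such that:*

1. *Each $V^{(s)}$ is a sum of $r$ nonnegative rank-one matrices, $\|V^{(1)}\|_1=\|V^{(2)}\|_1$, and no frame contains both sources.*
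2. *Every optimal solution of (3) has $W>0$.*
3. *Every feasible solution of (3) whose objective is within $c_0K$ of the minimum satisfies, for all $G\subseteq\{1,\dots,K\}$ and $s=1,2$,*
$$\|W(:,G)H(G,:)-V^{(s)}\|_1\ge(1-\varepsilon)\|V^{(s)}\|_1. \tag{4}$$

*Proof.* See Section IV. ∎

The zero matrix has error $\|V^{(s)}\|_1$, so no regrouping does appreciably better than silence. Yet the recording consists of solos, and model (2) separates it exactly by Theorem 1.

These results have a geometric reading. With solos, model (3) looks for a smallest simplex containing the join $\operatorname{conv}(\bigcup_s\mathcal T_s)$. For a join of points, segments and polygons, such a simplex is always a join of smallest simplices. In high dimension, it can be exponentially smaller than every join of enclosing simplices.

The failure carries over to the min-vol $\beta$-NMF of [1]. That model minimizes $D_\beta(V|WH)+\lambda\operatorname{logdet}(W^TW+\delta I)$ over $W,H\ge0$ with $W^Te=e$, where $D_\beta$ is the $\beta$-divergence and $\lambda,\delta>0$.

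**Corollary 1.** *Fix $\beta$, and let $V$ be as in Theorem 3. If $\delta$ and $\lambda\log(1/\delta)$ are small enough, every global minimizer of min-vol $\beta$-NMF satisfies (4) with $2\varepsilon$ in place of $\varepsilon$.*

*Proof.* Take minimizers $(W,H)$ along a sequence on which both quantities tend to zero. Compare them with an optimal solution $(W_*,H_*)$ of (3), which is feasible because $W_*>0$. This gives $\det(W^TW+\delta I)\le\det(W_*^TW_*+\delta I)$ and
$$D_\beta(V|WH)\le\lambda\big(\operatorname{logdet}(W_*^TW_*+\delta I)-K\log\delta\big)\to0.$$
Since $V>0$, it follows that $WH\to V$. The sequence is bounded because $e^TH=e^TWH$. All its limit points are optimal for (3), and hence satisfy (4). ∎

## III. Proofs of separation

### A. Reduction to a determinant

Write $V^{(s)}=W^{(s)}X_s$, where the columns of $W^{(s)}$ are a basis of the column space of $V^{(s)}$. Let $W^\#=[W^{(1)},\dots,W^{(m)}]$, and stack the $X_s$ into $X$. Then $V=W^\#X$, and both factors have rank $K$ by (1).

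Put $\mathcal K_s=\operatorname{cone}(X_s)$, $u_s=(W^{(s)})^Te$ and $\bar x_s=X_se$. The point $\bar x_s$ is interior to $\mathcal K_s$. Since $V^{(s)}\ge0$, the vector $u_s$ is interior to the dual cone $\mathcal K_s^*=\{b:b^TX_s\ge0\}$.

Every factorization of size $K$ has the form
$$W=W^\#A^{-1},\qquad H=AX,\qquad A=[A_1,\dots,A_m],\quad A_s\in\mathbb R^{K\times r_s},$$
and both models maximize $|\det A|$. The constraint $He=e$ reads $\sum_sA_s\bar x_s=e$. The constraint $W^Te=e$ reads $A_s^Te=u_s$ for all $s$.

Let $a_{is}^T$ be row $i$ of $A_s$. Call row $i$ of $A$ *pure* if $a_{is}\ne0$ for only one $s$. An invertible $A$ with pure rows is block diagonal up to a permutation of its rows, so its factorization separates the sources.

**Lemma 1.** *Let the mixture be $c$-scattered and let $AX\ge0$. Then $a_{is}=b_{is}+g_{is}u_s$, where $b_{is}\in\mathcal K_s^*$ and the vectors $\tilde g_i=(c_sg_{is})_{s=1}^m$ satisfy $\|\tilde g_i\|_2\le e^T\tilde g_i$. Equality holds only if $\tilde g_i$ is a nonnegative multiple of some $e_k$.*

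*Proof.* Let $g_{is}$ be the minimum of $a_{is}^Tx$ over $\{x\in\mathcal K_s:u_s^Tx=1\}$, attained at $x_s$. Then $b_{is}=a_{is}-g_{is}u_s\in\mathcal K_s^*$. If $\omega$ is free, the stacked vector $(\omega_sx_s)_s$ lies in $\operatorname{cone}(X)$, so $\sum_s\omega_sg_{is}\ge0$. Hence $\tilde g_i^T\operatorname{Diag}(c)^{-1}\Omega\ge0$, and Definition 2 applies. ∎

### B. Normalization of $H$

*Proof of Theorem 1.* The set $\mathcal D_s=\{b\in\mathcal K_s^*:b^T\bar x_s=1\}$ is compact, spans $\mathbb R^{r_s}$ and contains $u_s/c_s$. Let $\mu_s>0$ be the largest absolute determinant of $r_s$ of its elements. A feasible block-diagonal matrix attains $\mu=\prod_s\mu_s$.

Let $A$ be feasible. For each $i$,
$$1=e^T\tilde g_i+\sum_sb_{is}^T\bar x_s .$$
Every term is nonnegative, and vanishes only if the corresponding vector does. Row $i$ is therefore a convex combination, with positive weights, of rows of two kinds:

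- pure rows whose nonzero block lies in some $\mathcal D_s$;
- the row $(z_su_s^T/c_s)_s$, where $z=\tilde g_i/e^T\tilde g_i$.

By Lemma 1, a row of the second kind either is also of the first kind or has $\|z\|_2<1$. In the latter case we call it *short*. By multilinearity, $\det A$ is a convex combination of determinants of matrices made of pure and short rows.

Consider an invertible such matrix, with $k_s$ pure rows for source $s$. These rows are independent, so $k_s\le r_s$. Column block $s$ has rank at most $k_s+1$, so $k_s\ge r_s-1$. The number of short rows is thus the size of $S=\{s:k_s=r_s-1\}$.

Let $B_s$ be the square matrix formed by the pure rows of source $s$, completed by $u_s^T/c_s$ when $s\in S$. Up to permutations, our matrix is
$$\begin{pmatrix}I&0\\ *&Z\end{pmatrix}\operatorname{Diag}(B_1,\dots,B_m),$$
where the rows of $Z$ are the vectors $z$ restricted to $S$. By Hadamard's inequality, its determinant is at most $\mu$ in absolute value, and strictly less if there is a short row.

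The optimal value is therefore $\mu$, and for an optimal $A$ every determinant in the expansion equals $\pm\mu$. In particular, no short row occurs. If a row of $A$ had pure pieces from two sources, two matrices of the expansion would differ only in that choice. They cannot both have $r_s$ rows for each source $s$, so one would be singular. Hence all rows of $A$ are pure. ∎

### C. Normalization of $W$

Let $\operatorname{vol}(B)=\det(B^TB)^{1/2}$, with value 1 if $B$ has no columns. Fischer's inequality states that $\operatorname{vol}([B_1,\dots,B_m])\le\prod_s\operatorname{vol}(B_s)$. When the left side is positive, equality requires $B_s^TB_t=0$ for $s\ne t$.

In model (3), a source could gain volume by spreading over more than $r_s$ rows of $A$. The next lemma excludes this in low rank.

**Lemma 2.** *Let $r\le3$, and let $\mathcal K\subset\mathbb R^r$ be a closed convex cone with nonempty interior such that $e_1$ is interior to $\mathcal K^*$. Call a matrix admissible if its rows, in any number, lie in $\mathcal K^*$ and sum to $e_1^T$. Let $D>0$ be the largest volume of an admissible matrix with $r$ rows. Then every admissible $B$ satisfies*
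$$\operatorname{vol}(B)\le D\qquad\text{and}\qquad\operatorname{vol}(B^\circ)\le rD,$$
*where $B^\circ$ is $B$ without its first column.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* Choose the bases so that $u_s=e_1$, and let $D_s$ be the constant of Lemma 2 for $\mathcal K_s$. A feasible block-diagonal matrix attains $\prod_sD_s$.

Let $A$ be feasible and invertible. By Lemma 1, $A_s=B_s+g^{(s)}e_1^T$, where $g^{(s)}=(g_{is})_i$. The rows of $B_s$ lie in $\mathcal K_s^*$ and sum to $\tau_se_1^T$, where $\tau_s=1-e^Tg^{(s)}$. Thus $\tau_s\ge0$, and $\tau_s=0$ forces $B_s=0$. Since $B_s^\circ=A_s^\circ$ has full column rank, $\tau_s>0$ whenever $r_s\ge2$.

Let $y_s$ be the component of the first column of $B_s$ orthogonal to its other columns. With the convention $0^0=1$, set
$$\kappa_s=\frac{\operatorname{vol}(B_s^\circ)}{\tau_s^{r_s-1}D_s}.$$
Lemma 2 and homogeneity give $0<\kappa_s\le r_s$ and $\kappa_s\|y_s\|_2\le\tau_s$.

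Let $Y\in\mathbb R^{K\times m}$ have columns $\kappa_s(y_s+g^{(s)})$. Column operations replace the first column of $A_s$ by $y_s+g^{(s)}$, and Fischer's inequality then yields
$$|\det A|\le\operatorname{vol}(Y)\prod_s\tau_s^{r_s-1}D_s .$$
We bound the nuclear norm of $Y$ by splitting its $y$-part into columns and its $g$-part into rows:
$$\|Y\|_*\le\sum_s\tau_s+\sum_i\|\tilde g_i\|_2\le\sum_s\tau_s+\sum_ie^T\tilde g_i=K-\sum_s(r_s-1)\tau_s. \tag{5}$$
The $m$ singular values of $Y$, together with $r_s-1$ copies of each $\tau_s$, are thus $K$ nonnegative numbers with sum at most $K$. Their product is at most one, so $|\det A|\le\prod_sD_s$.

If $A$ is optimal, (5) holds with equality. Lemma 1 then gives $g_{is}\ge0$ for all $i$ and $s$, so each $A_s$ is admissible. Hence
$$\prod_sD_s=|\det A|\le\prod_s\operatorname{vol}(A_s)\le\prod_sD_s,$$
and $A_s^TA_t=0$ for $s\ne t$. The vectors $A_s\bar x_s$ are nonnegative and mutually orthogonal, so their supports are disjoint. Since $a_{is}^T\bar x_s=0$ only if $a_{is}=0$, all rows are pure. ∎

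**Remark 2.** Lemma 2 fails for $r=4$. Take the cone over the cube $[-1,1]^3$. A parallelepiped occupies at most $2/9$ of a tetrahedron containing it [12], which gives $D\le1/216$. The six functions $(1\pm x_j)/6$ form an admissible matrix of volume $\sqrt{48}/1296>1/216$.

## IV. Two sources that are not separated

Each source will be defined by about $2r$ inequalities. A separating solution must condense them into $r$ rows of $A$, at an exponential cost in the determinant. By sharing all the rows, the two sources avoid this cost.

### A. Construction

Let $d=r-1$ and $n=2d$, so that $K=n+2$. Draw $U=[U_1,U_2]$ uniformly from $SO(n)$, with $U_s\in\mathbb R^{n\times d}$, and set
$$P_s=U_sU_s^T,\qquad R=P_1-P_2,\qquad E_s=[e,U_s],\qquad\mathcal K_s=\{x:E_sx\ge0\},\qquad u_s=E_s^Te .$$
Almost surely $E_s$ has rank $r$. Then $e_1$ is interior to $\mathcal K_s$, and $u_s$ is interior to $\mathcal K_s^*$.

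Let the columns of $\hat X_s$ be nonzero generators of $\mathcal K_s$, scaled so that they sum to $e_1$. Take $X=\operatorname{Diag}(\hat X_1,\hat X_2)$, so that no frame contains both sources. Fix an invertible $W_0$ with $e^TW_0=(u_1^T,u_2^T)$, and define the sources as in Section III-A with
$$W^\#=\Big(\frac{1-\xi}{K}ee^T+\xi I\Big)W_0,\qquad\xi>0 .$$

By Farkas' lemma, the feasible matrices for (3) are the invertible matrices of the form
$$A=[M_1E_1,M_2E_2],\quad M_s\in\mathbb R_+^{K\times n},\qquad\text{where } t_s=M_s^Te \text{ satisfies } e^Tt_s=n,\ P_s(t_s-e)=0. \tag{6}$$
This set does not depend on $\xi$, and the corresponding dictionary is $W=\frac{1-\xi}Kee^T+\xi W_0A^{-1}$.

The optimal matrices $A$ form a compact set. We can therefore choose $\xi$ so small that $W>0$ for all of them, and also for one feasible block-diagonal $A$. This proves $V>0$ and items 1 and 2 of Theorem 3, with $\|V^{(s)}\|_1=u_s^Te_1=n$.

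### B. Estimates for the random construction

**Lemma 3.** *With probability tending to one, some feasible $A$ has $|\det A|\ge1/2$.*

*Proof.* Fix $k\ne l$. Use the row $(E_1(j,:),E_2(j,:))$ for each $j\notin\{k,l\}$, and the two rows $(E_1(j,:),0)$ and $(0,E_2(j,:))$ for each $j\in\{k,l\}$. Then $t_1=t_2=e$. Row additions and permutations of rows and columns turn $A$ into
$$\begin{pmatrix}U_1&U_2&e&e\\U_1(k,:)&0&1&0\\U_1(l,:)&0&1&0\end{pmatrix}.$$
With $p=P_1e$, the Schur complement of $U$ has rows $(1-p_k,-p_k)$ and $(1-p_l,-p_l)$. Hence $|\det A|=|p_k-p_l|$.

The entries of $p$ have mean $\zeta=e^TP_1e/n$ and variance $\zeta(1-\zeta)$, so two of them differ by at least $2\sqrt{\zeta(1-\zeta)}$. Finally, $\zeta$ has the $\mathrm{Beta}(n/4,n/4)$ law and tends to $1/2$ in probability. ∎

Write row $i$ of $M_1+M_2$ as $\rho_i\pi_i^T$, where $\rho_i>0$ and $\pi_i$ is a probability vector. Let $q_i=1-\|\pi_i\|_2^2$.

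**Lemma 4.** *With probability tending to one, every invertible $A$ of the form (6) satisfies*
$$|\det A|\le e^{o(n)}\prod_{i=1}^K\frac{\rho_i}2\,e^{-q_i/13},$$
*where the term $o(n)$ depends only on $n$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *For every $\theta\in(0,1)$ there is $h>0$ such that, with probability tending to one, every $w\in\mathbb Z^n$ with $\|w\|_2^2\ge\theta n$ has the following properties.*

*(a) If $\|w\|_1\le5n$, fewer than $\theta n$ entries of $Rw$ lie in $[-h,h]$.*

*(b) If $\|w\|_1\le hn$, more than $hn$ entries of $Rw$ lie outside $[-3,3]$.*

*Proof.* See Appendix C. ∎

### C. Proof of Theorem 3

By a diagonal choice, fix one $U$ for each even $n$ so that the conclusions of Lemmas 3 and 4, and that of Lemma 5 for each fixed rational $\theta$, hold for all large $n$. We claim that, along any sequence $n\to\infty$, feasible matrices with $|\det A|\ge e^{-o(n)}$ satisfy
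$$\|M_1e-M_2e\|_1=o(n). \tag{7}$$
The entry $(M_se)_i=(A_se_1)_i$ is the total activation of factor $i$ while source $s$ plays. Thus (7) says that the factors divide their activation almost equally between the two sources.

*Step 1: each row uses essentially one index.* Let $\psi(x)=x-1-\log x\ge0$. Since $\sum_i\rho_i=2n$, Lemma 4 gives $\sum_i\psi(\rho_i/2)=o(n)$ and $\sum_iq_i=o(n)$. For $x\le1$ we have $\psi(x)\ge(1-x)^2/2$. By Cauchy–Schwarz, $\sum_i(2-\rho_i)_+=o(n)$, and hence $\sum_i|\rho_i-2|=o(n)$.

Let $j(i)$ index a largest entry of $\pi_i$. This entry is at least $1-q_i$, so $\|\pi_i-e_{j(i)}\|_1\le2q_i$. The matrix $\Pi$ with rows $e_{j(i)}^T$ therefore satisfies
$$\|M_1+M_2-2\Pi\|_1=o(n). \tag{8}$$

*Step 2: rounding.* Put $\nu=\Pi^Te$ and $v=t_1+t_2-2e$. By (6), $P_1v=t_2-e$ and $P_2v=t_1-e$. Hence $Rv=t_2-t_1$, and $|Rv|\le t_1+t_2$ entrywise.

By (8), $v$ is within $o(n)$ of the integer vector $2(\nu-e)$ in $\ell_1$ norm. Let $w$ be a nearest integer vector to $v$. Then $\|v-w\|_2^2\le\|v-w\|_1=o(n)$. Since $R$ is orthogonal, $\|R(v-w)\|_1=o(n)$. Consequently
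$$\|w-2(\nu-e)\|_1=o(n),\qquad\sum_j\big(|(Rw)_j|-2\nu_j\big)_+=o(n). \tag{9}$$
Also $\|w\|_1\le5n$ for large $n$, because $\|v\|_1\le4n$.

*Step 3: almost every index is used once.* Let $Z=\{j:\nu_j=0\}$. Suppose that $|Z|\ge2\theta n$ infinitely often, for some rational $\theta>0$, and take $h$ from Lemma 5. By (9), all but $o(n)$ indices $j\in Z$ have $w_j=-2$ and $|(Rw)_j|\le h$. This contradicts Lemma 5(a). Thus $|Z|=o(n)$. Since $e^T\nu=n+2$, we obtain $\|\nu-e\|_1=2|Z|+2=o(n)$.

*Step 4: the sources have equal weights.* Now (9) gives $\|w\|_1=o(n)$, and $|(Rw)_j|\le3$ for all but $o(n)$ indices. Lemma 5(b), applied for every rational $\theta$, forces $\|w\|_2^2=o(n)$. Hence
$$\|t_1-t_2\|_1\le\sqrt n\,\|v\|_2=o(n).$$

In $M_1$ and $M_2$, keep only the entries $(i,j(i))$ with $\nu_{j(i)}=1$. At most $2\|\nu-e\|_1$ rows have $\nu_{j(i)}\ge2$, so by (8) the deleted entries sum to $o(n)$. What remains of $M_1-M_2$ has at most one nonzero entry in each row and each column. Its vectors of row sums and of column sums therefore have the same $\ell_1$ norm. This proves (7).

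*Conclusion.* By Lemma 3, an objective within $c_0K$ of the minimum implies $|\det A|\ge\frac12e^{-c_0K/2}$. For suitable $c_0$ and $r_0$, this implies $\|M_1e-M_2e\|_1\le\varepsilon n$. Otherwise, letting $c_0\to0$ and $r\to\infty$ would produce a sequence contradicting (7).

Since $W^Te=e$, the entries of $W(:,G)H(G,:)$ over the frames of source $s$ sum to $\alpha_s=\sum_{i\in G}(M_se)_i$. The corresponding sums for $V^{(1)}$ are $n$ and $0$. Therefore
$$\|W(:,G)H(G,:)-V^{(1)}\|_1\ge n-\alpha_1+\alpha_2\ge(1-\varepsilon)n .$$
The same argument applies to $V^{(2)}$. ∎

## V. Conclusion and Perspectives

We have shown that volume minimization can separate sources whose factors it cannot identify, and that this property distinguishes two normalizations with the same classical guarantee. For scattered mixtures, normalizing $H$ works at every rank. Normalizing $W$ works up to rank three and can fail completely at large rank. This is a worst-case statement about exact data, and it does not contradict the advantages under noise reported in [1].

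Several questions remain open.

- What is the smallest rank at which model (3) fails? Our proof gives no useful value of $r_0$, and Remark 2 shows only that the proof of Theorem 2 stops at rank three.
- How far can the freedom of timbres in Definition 2 be relaxed?
- Is there a model with the guarantee of (2) and the conditioning of (3)?

## Appendix

### A. Proof of Lemma 2

The case $r=1$ is immediate, with $D=1$. Let $r\in\{2,3\}$. Admissible matrices with a given number of rows form a compact set. Perturbing $r$ copies of $e_1^T/r$ shows that $D>0$.

*First inequality.* Fix a bound, at least $r$, on the number of rows. Let $B$ maximize the volume under this bound. Delete its zero rows, and let $n$ rows remain. Put $P=B(B^TB)^{-1}B^T$ and $\ell_i=P_{ii}\in(0,1]$, so that $\sum_i\ell_i=r$.

Replacing rows $i$ and $j$ by their sum preserves admissibility and multiplies $\det(B^TB)$ by
$$(1+P_{ij})^2-\ell_i\ell_j. \tag{10}$$
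This factor is at most one, so
$$P_{ij}<\ell_i\ell_j/2\qquad(i\ne j). \tag{11}$$
If $B^Ty=0$, multiplying each row $i$ by $1+ty_i$ also preserves admissibility for small $|t|$. The derivative of $\operatorname{logdet}(B^TB)$ at $t=0$ is $2y^T\ell$, and it must vanish. Hence $P\ell=\ell$.

Let $\sigma=\|\ell\|_2^2\le r$. The matrix $P-\ell\ell^T/\sigma$ is an orthogonal projector of rank $r-1$, so it is the Gram matrix of vectors $v_i\in\mathbb R^{r-1}$. They satisfy
$$v_i^Tv_j<\ell_i\ell_j\Big(\frac12-\frac1\sigma\Big)\quad(i\neq j),\qquad\|v_i\|_2^2\ge\ell_i^2\Big(1-\frac1\sigma\Big).$$
If $\sigma\le2$, these inner products are all negative. Then $n\le r$, and we are done. Otherwise $r=3$, and the cosines between the $v_i$ are less than $(\sigma-2)/(2\sigma-2)\le1/4<\cos72^\circ$. Hence $n\le4$.

It remains to treat $r=3$ and $n=4$. Here $P=I-zz^T$ with $\|z\|_2=1$ and all $|z_i|<1$, and the factor (10) equals $(z_i-z_j)^2$. If it is at least one for some pair, merging that pair gives $\operatorname{vol}(B)\le D$. Suppose instead that all $|z_i-z_j|<1$.

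The identity $P\ell=\ell$ reads $\sum_i\phi(z_i)=0$, where $\phi(x)=x-x^3$. In particular, $z$ has entries of both signs. Let $a=\max_iz_i$ and $-c=\min_iz_i$. Changing the sign of $z$ if necessary, we have $0<c\le a<1-c$.

The squares of the other two entries sum to $1-a^2-c^2>2ac\ge2c^2$. One of them, say $b$, thus has $|b|>c$, which forces $c<b\le a$. The function $\phi$ is strictly concave on $[0,1]$, and $\phi(1-c)\ge\phi(c)$ because $c<1/2$. Hence $\phi(a)>\phi(c)$ and $\phi(b)>\phi(c)$. The two remaining entries lie in $[-c,1]$, where $\phi\ge-\phi(c)$. So $\sum_i\phi(z_i)>0$, a contradiction.

*Second inequality.* Under the same bound on the number of rows, let $B$ maximize $\operatorname{vol}(B^\circ)$, with as few rows $n$ as possible. No row of $B^\circ$ is zero, since it could otherwise be merged at no cost.

Inequality (11) now holds for the projector onto the columns of $B^\circ$. This projector is thus the Gram matrix of $n$ nonzero vectors in $\mathbb R^{r-1}$ whose pairwise angles exceed $60^\circ$. So $n\le2$ if $r=2$, and $n\le5$ if $r=3$.

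The columns of $B^\circ$ sum to zero, while the first column of $B$ sums to one. Its distance to their span is therefore at least $1/\sqrt n$. Hence $\operatorname{vol}(B^\circ)\le\sqrt n\operatorname{vol}(B)\le rD$. ∎

### B. Proof of Lemma 4

Let $\eta=n^{-1/4}$ and $\Gamma=\operatorname{Diag}(P_1,P_2)+\eta I$. For $C\in\mathbb R^{K\times2n}$, set $f(C)=\det(C\Gamma C^T)^{1/2}$. This is the norm of the exterior product of the rows of $C\Gamma^{1/2}$. As a function of one row, it is thus a seminorm obeying the parallelogram law. It vanishes exactly when $\operatorname{rank}(C)<K$, and otherwise
$$C^T(C\Gamma C^T)^{-1}C\preceq\Gamma^{-1}\preceq I/\eta. \tag{12}$$
With $M=[M_1,M_2]$ and $J=\operatorname{Diag}(e,e)\in\mathbb R^{2n\times2}$, we have $AA^T\preceq M(\Gamma+JJ^T)M^T$. The matrix determinant lemma and (12) give
$$|\det A|\le(1+n/\eta)f(M). \tag{13}$$

*Step 1: concentration.* We use [13, Theorem 5.17]: an $L$-Lipschitz function on $SO(n)$, for the Frobenius norm, deviates from its mean by $t$ or more with probability at most $2\exp(-(n-2)t^2/(24L^2))$.

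By (12), on the convex set $\{\Gamma\succeq\eta I\}$, the gradient of $\log f(C)$ with respect to $\Gamma$ has Frobenius norm at most $\sqrt K/(2\eta)$. The map $U\mapsto\Gamma$ is 2-Lipschitz, so we may take $L=\sqrt K/\eta$.

Let $\mathcal F$ be the set of rank-$K$ matrices whose rows have the form $(\pm e_a\pm e_b)/2$, with $a=b$ allowed. It has at most $(4n)^{2K}$ elements. A deviation of $n^{7/8}$ has probability at most $2\exp(-n^{5/4}/25)$ for large $n$. So, with probability tending to one,
$$|\log f(C)-\mathbb E\log f(C)|\le n^{7/8}\qquad\text{for all }C\in\mathcal F. \tag{14}$$
We assume (14) from now on.

*Step 2: unit rows.* Suppose that the rows of $C$ are distinct vectors $e_a$. Then $f(C)^2$ is the product of a principal minor of $P_1+\eta I$ and one of $P_2+\eta I$. Their orders are $d+j_1$ and $d+j_2$, with $j_1+j_2=2$.

By symmetry, the mean of a principal minor of order $d+j$ is the coefficient of $x^{d+j}$ in $(1+x+\eta x)^d(1+\eta x)^d$, divided by $\binom n{d+j}$. For every $x>0$, this coefficient is at most
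$$x^{-j}(1+\eta+1/x)^d(1+\eta x)^d.$$
Log-concavity gives $\binom n{d+j}\ge\binom nd^{1-|j|/d}\ge4^{-|j|}\binom nd$. Take $x=4/\sqrt\eta$ if $j\ge0$, and $x=1/(4\sqrt\eta)$ otherwise. The mean is then at most $\eta^{j/2}2^{-n}e^{o(n)}$, uniformly in $j$. Jensen's inequality for each minor, together with (14), yields
$$f(C)\le2^{-n}e^{o(n)}. \tag{15}$$

*Step 3: rows with two entries.* Say that columns $j$ and $n+j$ both have *position* $j$. Call a row $(e_a+e_b)/2$ *split* if $a$ and $b$ have different positions. Let $C\in\mathcal F$ be nonnegative, with $q$ split rows. We show that
$$f(C)\le2^{-n-q/8}e^{o(n)}. \tag{16}$$

The split rows are the edges of a multigraph on the positions. A connected component with $p\ge2$ vertices has at most $2p$ edges, because the rows are linearly independent. As $p-1\ge p/2$, there is a forest with $k\ge q/4$ edges. By convexity, each row outside the forest can in turn be replaced by $e_a$ or $e_b$ without decreasing $f$. Call the resulting matrix $C'$.

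Let $S=\operatorname{Diag}(\Sigma,\Sigma)$, where $\Sigma$ is diagonal with independent uniform signs. Up to the signs of its rows, $C'S$ is obtained from $C'$ by replacing the forest rows with $(e_a\pm e_b)/2$. These $k$ signs are independent, because a forest has no cycle.

By the parallelogram law, the average of $f(C'S)^2$ over $\Sigma$ is $4^{-k}$ times a sum of $2^k$ values of $f^2$ at matrices with unit rows. By (15), some $S$ therefore has $f(C'S)\le2^{-n-k/2}e^{o(n)}$.

For each fixed $S$, the matrices $S\Gamma S$ and $\Gamma$ have the same law. So $\log f(C'S)$ and $\log f(C')$ have the same mean, and by (14) they differ by at most $2n^{7/8}$. This proves (16).

*Step 4: arbitrary rows.* We sparsify by sampling, as in Maurey's empirical method [14]. Independently for each $i$, draw two independent indices $a,b$ from the distribution $M(i,:)/\rho_i$, and let row $i$ of $C$ be $(e_a+e_b)/2$. This row has mean $M(i,:)/\rho_i$ and is split with probability $q_i$. Convexity in each row and (16) give
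$$f(M)\le\Big(\prod_i\rho_i\Big)\mathbb E_Cf(C)\le e^{o(n)}\prod_i\frac{\rho_i}2\big(1-(1-2^{-1/8})q_i\big).$$
Since $1-2^{-1/8}>1/13$, the lemma follows from (13). ∎

### C. Proof of Lemma 5

Fix $x$ with $\|x\|_2=1$, and let $y$ be uniform on the unit sphere. The variables $x^TRx=2\|P_1x\|_2^2-1$ and $x^Ty$ have the densities
$$\frac{(1-\zeta^2)^{n/4-1}}{\mathrm B(\frac12,\frac n4)}\qquad\text{and}\qquad\frac{(1-\zeta^2)^{(n-3)/2}}{\mathrm B(\frac12,\frac{n-1}2)}$$
on $(-1,1)$, where $\mathrm B$ is the Beta function. The laws of $Rx$ and $y$ are both invariant under the rotations that fix $x$. The density of $Rx$ with respect to the law of $y$ is therefore the ratio of these two functions. Its squared $L^2$ norm is
$$\frac{\mathrm B(\frac12,\frac{n-1}2)}{\mathrm B(\frac12,\frac n4)^2}\int_{-1}^1\frac{d\zeta}{\sqrt{1-\zeta^2}}=O(\sqrt n).$$
By Cauchy–Schwarz, $\Pr(Rx\in\mathcal E)\le O(n^{1/4})\Pr(y\in\mathcal E)^{1/2}$ for every measurable set $\mathcal E$.

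Let $\gamma(b)$ be the standard Gaussian measure of $[-b,b]$, and let $\mathcal J\subseteq\{1,\dots,n\}$. Write $y=g/\|g\|_2$ for a standard Gaussian vector $g$. Since $\|g\|_2$ is independent of $y$,
$$\Pr\big(|y_j|\le b/\sqrt n\text{ for all }j\in\mathcal J\big)\,\Pr(\|g\|_2\le\sqrt n)\le\gamma(b)^{|\mathcal J|}.$$
The second factor tends to $1/2$. Hence, for large $n$ and every fixed $w$ with $\|w\|_2^2\ge\theta n$,
$$\Pr\big(|(Rw)_j|\le b\text{ for all }j\in\mathcal J\big)\le n\,\gamma(b/\sqrt\theta)^{|\mathcal J|/2}. \tag{17}$$

For every $t\in(0,1)$, we have $\sum_{w\in\mathbb Z^n}t^{\|w\|_1}=\big(\frac{1+t}{1-t}\big)^n$. So at most $t^{-an}\big(\frac{1+t}{1-t}\big)^n$ integer vectors have $\|w\|_1\le an$.

For (a), take $a=5$ and $t=1/2$, and sum (17) over all $w$ and all $\mathcal J$ with $|\mathcal J|\ge\theta n$. The failure probability is at most $n\,192^n\gamma(h/\sqrt\theta)^{\theta n/2}$.

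For (b), take $a=t=h\le1/2$. The count is then $e^{\chi(h)n}$, where $\chi(h)\to0$ as $h\to0$. It also bounds the number of index sets of size at most $hn$. Applying (17) to their complements, the failure probability is at most $n\,e^{2\chi(h)n}\gamma(3/\sqrt\theta)^{n/4}$.

For small enough $h$, both bounds tend to zero. ∎
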